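# THE OPTIMAL SIZE OF LINEAR APPROXIMATIONS TO THE COPOSITIVE PROGRAM FOR THE STABILITY NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Pasechnik [*SIAM J. Optim.*, 12 (2002), pp. 875–892] recover the stability number $\alpha$ of an $n$-vertex graph by rounding down $\min\{\lambda:\lambda(I+A)-ee^T\in\mathcal K\}$, where $\mathcal K$ is a subcone of the copositive cone defined by $O(n^{\alpha^2+2})$ linear inequalities. We determine how much can be saved by any other subcone that is chosen independently of the graph. For fixed $\alpha\ge2$, the least number of linear inequalities with which rounding succeeds on all graphs of stability number $\alpha$ is $\Theta(n^{\alpha^2-1})$, with any number of auxiliary variables allowed. More generally, for each fixed target value, the first level of their linear hierarchy that attains it has optimal size up to a constant factor. Linear matrix inequalities of bounded order do no better. If the order is $b$, rounding requires $\Omega((n/(b\log 2b))^{\alpha^2-1})$ of them, although $O(n^\alpha)$ of order $n$ are known to suffice. We also prove a bound with exponent $\alpha^2-\alpha$ that is uniform in $\alpha$. Finally, we trace the quadratic exponent to the common multiplier of $I$ and $A$. If $A$ has its own multiplier, bounded by a sufficiently large constant, then for fixed $\alpha$ the optimal number of linear inequalities is $\Theta(n^{\alpha+1})$, and no rounding is needed.

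**Key words.** stability number, copositive cone, Pólya's theorem, extended formulations, block-diagonal semidefinite programming

**AMS subject classifications.** 90C05, 90C22, 05C69, 68Q17

## 1. Introduction.

Let $G$ be a graph on $n$ vertices with adjacency matrix $A$. Its stability number $\alpha=\alpha(G)$ is the least $\lambda$ for which $\lambda(I+A)-ee^T$ is copositive [8]. Hence every cone $\mathcal K$ of copositive matrices yields an upper bound
$$\zeta_{\mathcal K}(G):=\inf\{\lambda:\ \lambda(I+A)-ee^T\in\mathcal K\}.$$
De Klerk and Pasechnik [8] studied a hierarchy of polyhedral cones derived from Pólya's theorem. Their main result is that the bound rounds down to $\alpha$ after $\alpha^2$ liftings, which gives a linear program (LP) with $O(n^{\alpha^2+2})$ inequalities. Peña, Vera, and Zuluaga [14] showed that this hierarchy needs exactly $\alpha^2-1$ liftings.

Semidefinite cones are much more efficient. Baek and Vargas [2], proving a conjecture of [8], have shown that $\alpha-1$ semidefinite liftings give $\alpha$ exactly. Their cone is described by $O(n^\alpha)$ linear matrix inequalities (LMIs) of order at most $n$. One may therefore suspect that the exponent $\alpha^2$ is a defect of Pólya's construction. A better LP, a second-order cone program, or small semidefinite blocks might remove it.

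We prove that they do not. We allow any cone of copositive matrices, with any number of auxiliary variables and without any symmetry. The cone may depend on $n$ and $\alpha$, but it must serve all graphs with these parameters. For fixed $\alpha\ge2$ our results are as follows.

- The smallest LP that rounds to $\alpha$ has $\Theta(n^{\alpha^2-1})$ inequalities. For every other fixed target value, too, the optimal size is that of the first Pólya cone attaining it. The same holds for LMIs of bounded order (Theorem 4.1 and Corollary 4.2).
- Rounding with LMIs of order $b$ requires $\Omega((n/(b\log2b))^{\alpha^2-1})$ of them. Thus $O(n^\alpha)$ LMIs can suffice only if some have order $n^{1-O(1/\alpha)}$ (section 5.1).
- The paper [8] first derives a program with the matrix $\lambda I+yA-ee^T$, and then sets $y=\lambda$. For LPs this simplification is costly. If $y$ is kept, one inequality added to the Pólya cone of level $\alpha-1$ gives $\alpha$ exactly, and this size is optimal for bounded $y$ (Theorem 5.3).

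Theorem 4.3 treats growing $\alpha$. It shows that the optimal size for rounding is $n^{(1-o(1))\alpha^2}$ whenever $\alpha\to\infty$ and $\alpha b=n^{o(1)}$.

The closest earlier lower bounds compare arbitrary LPs with the Sherali–Adams hierarchy. The method of Chan, Lee, Raghavendra, and Steurer [5, 11] gives the bound $\Omega((n/\log n)^d)$ on the nonnegative rank of the pattern matrix of a fixed nonnegative function of Boolean variables with junta degree $d$; see [10] for this form. A version for larger alphabets would give the LP case of Theorem 4.1 up to logarithmic factors. Kothari, Meka, and Raghavendra [9] allow the function to grow, but lose a constant factor in the exponent. Our main tool, Theorem 2.3, belongs to this line of work, and it borrows from [9] the idea of fixing variables until the Fourier coefficients decay geometrically. It has no logarithmic loss for LPs and, more importantly, it applies to semidefinite blocks of order almost $n$.

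Bounds on the total order of a semidefinite program, such as those in [11, 13], cannot give these results, because a single LMI of order $n$ is exact on our hard instances. Restrictions on the block order were studied by Fawzi and Parrilo [6] for the cut and correlation polytopes, by Song and Parrilo [15] for approximations of the semidefinite cone, and by Averkov [1] for exact descriptions of the copositive cone and of other cones.

### 1.1. Preliminaries.

**The Pólya cones.** We write $\mathcal S_n$, $\mathcal N_n$, and $\mathcal C_n$ for the symmetric, symmetric nonnegative, and copositive matrices of order $n$. The all-one vector is $e$, and $[n]=\{1,\dots,n\}$. The cone $\mathcal C_n^r\subset\mathcal C_n$ consists of those $M$ for which $(e^Tx)^r\,x^TMx$ has nonnegative coefficients. It is defined by $\binom{n+r+1}{r+2}$ inequalities, and it grows with $r$.

Let $\beta$ be a nonnegative integer vector with $e^T\beta=D\ge2$. The coefficient of $x^\beta$ in $(e^Tx)^{D-2}x^TMx$ equals $D!/\prod_a\beta_a!$ times
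$$\mu_\beta(M):=\frac{\beta^TM\beta-\sum_a\beta_aM_{aa}}{D(D-1)}.\tag{1}$$
This is the mean of $M_{aa'}$, where $a,a'$ are the colors of two balls drawn without replacement from an urn with $\beta_a$ balls of color $a$. We call $\beta$ *balanced* if its entries differ by at most one.

By [14], the bound obtained from $\mathcal C_n^r$ depends only on $r$ and $\alpha=\alpha(G)$. We denote it by $\zeta_r(\alpha)$. It is given by
$$1/\zeta_r(\alpha)=\mu_\beta(I_\alpha),\qquad \beta\in\mathbb Z_{\ge0}^\alpha\ \text{balanced},\quad e^T\beta=r+2.\tag{2}$$
In particular, $\zeta_r(\alpha)=\infty$ for $r\le\alpha-2$, and $\zeta_r(\alpha)\to\alpha$ as $r\to\infty$.

**Descriptions of cones.** Let $R,b\ge1$ be integers. An *$(R,b)$-description* of a cone $\mathcal K\subset\mathcal S_n$ is a representation
$$\mathcal K=\{\Phi(w):\ w\in W,\ L_t(w)\succeq0\ \ (t=1,\dots,R)\}.$$
Here $W$ is a finite-dimensional real vector space, the maps $\Phi$ and $L_t$ are linear, and each $L_t(w)$ is symmetric of order at most $b$. Variables and equations are not counted. The case $b=1$ is linear programming. The case $b=2$ covers second-order cone programming, with $R$ at most the total dimension of the second-order cones. We put
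$$\bar b:=b(1+\ln b).$$

**Fourier analysis.** Unless stated otherwise, $\mathbb E$ and the norms $\|\cdot\|_q$ refer to the uniform distribution. For a finite set $U$ and $\xi,c\in\mathbb Z_k^U$, let $\chi_\xi(c)=\exp(2\pi i\sum_v\xi_vc_v/k)$, and let $|\xi|$ be the size of the support of $\xi$. For a scalar or matrix function $F$, put $\widehat F(\xi)=\mathbb E[F\bar\chi_\xi]$. The operator norm of a matrix is $\|\cdot\|$. We use two standard inequalities.

THEOREM 1.1 (hypercontractivity; see [12, Theorem 10.21]). *If $g:\mathbb Z_k^U\to\mathbb R$ has $\widehat g(\xi)=0$ whenever $|\xi|>s$, then $\|g\|_q\le(qk)^{s/2}\|g\|_2$ for all $q>2$.*

THEOREM 1.2 (matrix Hoeffding inequality [16, Theorem 1.3]). *Let $\psi_v$ be finitely many independent random variables in $[-1,1]$ with mean zero. Let $C_v\in\mathcal S_b$ satisfy $\sum_vC_v^2\preceq\sigma^2I$. For $t>0$, the probability that $\sum_v\psi_vC_v\not\preceq tI$ is at most $b\exp(-t^2/(8\sigma^2))$.*

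## 2. Lower bounds via block factorizations.

A description of a cone gives a factorization of its slacks. This principle is due to Yannakakis [17] and to Gouveia, Parrilo, and Thomas [7]. We include the proof of the version that we need.

LEMMA 2.1. *Let $\mathcal K\subset\mathcal C_n$ have an $(R,b)$-description. Then there are positive semidefinite matrices $F_t(M)$ and $B_t(x)$ of order at most $b$ such that*
$$x^TMx=\sum_{t=1}^R\operatorname{Tr}(F_t(M)B_t(x))\qquad\forall M\in\mathcal K,\ x\ge0.$$

*Proof.* Replace $W$ by the span of the feasible set, and let $w_0$ be an interior point of that set. For each $w\in W$ and small $\epsilon>0$, both matrices $L_t(w_0\pm\epsilon w)$ are positive semidefinite. Hence $\ker L_t(w_0)\subset\ker L_t(w)$. We may therefore restrict each $L_t$ to the range of $L_t(w_0)$, after which $w_0$ is strictly feasible.

For $x\ge0$ the functional $w\mapsto x^T\Phi(w)x$ is nonnegative on the feasible set. By conic duality it equals $\sum_t\operatorname{Tr}(L_t(w)B_t(x))$ for some $B_t(x)\succeq0$. For each $M\in\mathcal K$, choose a feasible $w$ with $\Phi(w)=M$ and put $F_t(M)=L_t(w)$. □

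We will test such factorizations against signed densities of the following kind.

DEFINITION 2.2. *A function $\varphi:\mathbb Z_k^m\to\mathbb R$ with $\mathbb E\varphi=1$ is $(d,\Lambda)$-positive if*
$$\big|\mathbb E[\varphi\chi_\xi\mid z_J]\big|\le\Lambda^{|\xi|}\,\mathbb E[\varphi\mid z_J]\tag{3}$$
*for every $J\subset[m]$ with $|J|<d$, every value of $z_J$, and every $\xi\in\mathbb Z_k^m$ that vanishes on $J$.*

For $\xi=0$, condition (3) says that the marginals on fewer than $d$ coordinates are nonnegative.

Let $V=[m]\times[N]$. We identify $u\in[N]^m$ with the set $\{(i,u_i):i\in[m]\}\subset V$. For a coloring $c\in\mathbb Z_k^V$, let $c(u)\in\mathbb Z_k^m$ be its restriction to $u$.

THEOREM 2.3. *Let $k\ge2$, $m\ge d\ge1$, and $\Lambda,H\ge1$. Let $\varphi\ge-H$ be $(d,\Lambda)$-positive, and let $f:\mathbb Z_k^m\to[0,1]$ satisfy $\mathbb E[\varphi f]\le-\gamma<0$. Suppose that*
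$$f(c(u))=\sum_{t=1}^R\operatorname{Tr}(F_t(c)B_t(u))\qquad\forall c\in\mathbb Z_k^V,\ u\in[N]^m,\tag{4}$$
*where all factors are positive semidefinite of order at most $b$. Then*
$$R\ge\frac{\gamma}{2H}\left(\frac{N}{(8km\Lambda)^5\,\bar b}\right)^d.$$

The idea is that one block can depend strongly on only about $b$ individual vertices. It can contribute negatively to the test only when $u$ contains $d$ influential vertices, and this has probability about $(b/N)^d$. The next two lemmas make this precise.

### 2.1. Large Fourier coefficients of a block.

LEMMA 2.4. *Let $F:\mathbb Z_k^U\to\mathcal S_b$ satisfy $\mathbb EF=I$ and $0\preceq F\preceq\kappa I$. Let $0<\eta\le1/4$, and put*
$$\ell=\ln(4b\kappa/\eta),\qquad T=512\,kb\ell/\eta^2.\tag{5}$$
*For each $s\ge1$, at most $T^s$ vectors $\xi$ with $|\xi|=s$ have $\|\widehat F(\xi)\|>\eta^s$.*

*Proof.* First let $s\ge2$, and let $g$ be an entry of $F$. Since $|F_{ij}|\le(F_{ii}+F_{jj})/2$, we have $\|g\|_1\le1$ and $\|g\|_\infty\le\kappa$. Note that $\ell>2$. For the conjugate exponent $\ell'$ we get $\|g\|_{\ell'}\le\kappa^{1/\ell}\le3$. The real function $g_s=\sum_{|\xi|=s}\widehat g(\xi)\chi_\xi$ therefore satisfies
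$$\|g_s\|_2^2=\mathbb E[gg_s]\le3\|g_s\|_\ell\le3(k\ell)^{s/2}\|g_s\|_2,$$
by Hölder's inequality and Theorem 1.1. Summing over the entries gives
$$\sum_{|\xi|=s}\|\widehat F(\xi)\|^2\le9b^2(k\ell)^s\le(3kb\ell)^s.$$
This proves the claim for $s\ge2$.

For $s=1$ the factor $b^2$ is too large, and a different argument is needed. Suppose that exactly $p\ge1$ elements $v\in U$ support a vector $\xi$ with $|\xi|=1$ and $\|\widehat F(\xi)\|>\eta$. For each of them, the real or the imaginary part of $\widehat F(\xi)$ has norm above $\eta/2$. Hence there are a real unit vector $y_v$ and a function $\psi_v$ of $c_v$, with mean zero and values in $[-1,1]$, such that $\mathbb E[\psi_v\,y_v^TFy_v]\ge\eta/2$. Define
$$X=\sum_v\psi_vy_vy_v^T,\qquad Z=\sum_vy_vy_v^T+\frac pb I,\qquad C_v=Z^{-1/2}y_vy_v^TZ^{-1/2}.$$
Then $\operatorname{Tr}Z=2p$, $\|C_v\|\le b/p$, and $\sum_vC_v\preceq I$. It follows that $\sum_vC_v^2\preceq(b/p)I$.

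By Theorem 1.2, we have $X\preceq(\eta/8)Z$ except with probability at most $b\exp(-\eta^2p/(512b))$. We always have $\operatorname{Tr}(FX)\le\kappa p$. Since $\operatorname{Tr}(FZ)\ge0$ and $\mathbb E\operatorname{Tr}(FZ)=2p$, we obtain
$$\frac{\eta p}2\le\mathbb E\operatorname{Tr}(FX)\le\frac{\eta p}4+\kappa pb\exp\left(-\frac{\eta^2p}{512b}\right).$$
Thus $p\le512b\ell/\eta^2$. Each $v$ supports fewer than $k$ nonzero vectors $\xi$, and the claim follows. □

For the rest of this section, $\varphi$ is as in Theorem 2.3 and $\eta=1/(2km\Lambda)$.

LEMMA 2.5. *Let $F:\mathbb Z_k^V\to\mathcal S_b$ satisfy $\tau I\preceq F\preceq\kappa\tau I$ for some $\tau>0$, and define $T$ by (5). For uniform $u\in[N]^m$,*
$$\Pr_u\big[\ \mathbb E_c[\varphi(c(u))F(c)]\not\succeq0\ \big]\le(4kT/N)^d.$$

*Proof.* We may assume that $4kT\le N$. A *restriction* $\rho$ fixes the colors on a subset of $V$, called its domain. Put $F_\rho=\mathbb E[F\mid\rho]$, and regard $F^\rho=F_\rho^{-1/2}FF_\rho^{-1/2}$ as a function of the remaining colors. It satisfies the hypotheses of Lemma 2.4. A nonzero $\xi$ supported outside the domain is *heavy for $\rho$* if $\|\widehat{F^\rho}(\xi)\|>\eta^{|\xi|}$.

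A *chain* is a sequence of restrictions that starts with the empty one. Each further member extends its predecessor $\rho$ by coloring, in any way, the support of a vector that is heavy for $\rho$. By Lemma 2.4, a step that colors $s$ vertices can be made in at most $(kT)^s$ ways. The integer $s$ has $2^{s-1}$ compositions, so at most $2^{s-1}(kT)^s$ chains end with a domain of size $s$.

A given set of size $s$ lies in $u$ with probability at most $N^{-s}$. Hence the probability that some chain ends with a domain of size at least $d$ contained in $u$ is at most
$$\frac12\sum_{s\ge d}(2kT/N)^s\le(2kT/N)^d.$$

Fix a $u$ for which there is no such chain. Starting from the empty restriction, we build a tree. Whenever the current restriction has a heavy vector supported in $u$, we choose one and branch on all colorings of its support. The leaves partition $\mathbb Z_k^V$. Each leaf $\rho$ fixes fewer than $d$ vertices, all in $u$, and has no heavy vector supported in $u$.

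Write the colors fixed by a leaf $\rho$ as $z_J$, with $J\subset[m]$. Expanding $\varphi$ in the other coordinates gives
$$\mathbb E[\varphi(c(u))F^\rho\mid\rho]=\mathbb E[\varphi\mid z_J]\,I+\sum_{\xi\ne0}\mathbb E[\varphi\chi_\xi\mid z_J]\,\widehat{F^\rho}(\xi),$$
where $\xi$ is supported on the unfixed vertices of $u$. There are at most $(km)^s$ such vectors with $|\xi|=s$. By (3), the last sum has norm at most
$$\mathbb E[\varphi\mid z_J]\sum_{s\ge1}(km\Lambda\eta)^s=\mathbb E[\varphi\mid z_J].$$
Therefore $\mathbb E[\varphi(c(u))F\mid\rho]\succeq0$ at every leaf. Averaging over the leaves completes the proof. □

### 2.2. Proof of Theorem 2.3.

Fix $t$, and write $F,B$ for $F_t,B_t$. We first rescale these factors, in the spirit of Briët, Dadush, and Pokutta [4]. Discard the block if $F=0$. Otherwise compress both factors to the range of $\mathbb EF$. The estimates below increase with the order, so we may take the order to be $b$.

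Let $F_*$ maximize the determinant on the convex hull of the matrices $F(c)$. The optimality condition is $\operatorname{Tr}(F_*^{-1}F(c))\le b$, and so $F(c)\preceq bF_*$. The matrix $Z=(F_*+\mathbb EF)/2$ lies in the same convex hull. Since $f\le1$, equation (4) gives $\operatorname{Tr}(ZB(u))\le1$. After replacing $F$ by $Z^{-1/2}FZ^{-1/2}$ and $B$ by $Z^{1/2}BZ^{1/2}$, we have
$$\mathbb EF\preceq2I,\qquad F(c)\preceq2bI,\qquad\operatorname{Tr}B(u)\le1.$$

Let $\nu(u)$ be the least $\nu\ge0$ such that $\mathbb E_c[\varphi(c(u))F(c)]\succeq-\nu I$. Since $\varphi\ge-H$, we have $\nu(u)\le2H$. For $0<\theta<1$, apply Lemma 2.5 to $F+2H\theta I$, with $\tau=2H\theta$ and $\kappa=2b/\theta$. As $\mathbb E\varphi=1$, the result is
$$\Pr_u[\nu(u)>2H\theta]\le\left(\frac{2048k^2b}{\eta^2N}\Big(\ln\frac{8b^2}{\eta}+\ln\frac1\theta\Big)\right)^d.$$
We integrate over $\theta$, using Minkowski's inequality and $\int_0^1\ln^d(1/\theta)\,d\theta=d!\le d^d$. This yields
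$$\mathbb E\nu\le2H\left(\frac{2048k^2b}{\eta^2N}\Big(d+\ln\frac{8b^2}\eta\Big)\right)^d\le2H\left(\frac{(4/\eta)^5\,\bar b}{N}\right)^d.\tag{6}$$
In the last step we used $k\le1/(2\eta)$ and $d+\ln(8b^2/\eta)\le2(1+\ln b)/\eta$.

Now multiply (4) by $\varphi(c(u))$, and average over $c$ and $u$. The left-hand side becomes $\mathbb E[\varphi f]\le-\gamma$. Each term on the right is at least $-\mathbb E\nu$ for the corresponding block. The theorem follows from (6). □

## 3. Optimality of the Pólya cones.

For $M\in\mathcal S_k$ and a surjection $c:[n]\to[k]$, the *blow-up* $M^c\in\mathcal S_n$ has entries $M_{c(i)c(i')}$. Substituting sums of variables shows that $M\in\mathcal C_k^r$ implies $M^c\in\mathcal C_n^r$. We will show that one negative Pólya coefficient of $M$ forces every cone of copositive matrices containing these blow-ups to be large. We identify the colors $[k]$ with $\mathbb Z_k$.

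### 3.1. A signed density from an urn.

The *type* of a color vector lists how often each color occurs in it. Let $p_\beta$ be the probability that a uniform vector of length $e^T\beta$ has type $\beta$. For $e^T\beta=D$, put
$$\omega_\beta=(D+1)^k/p_\beta.$$
There are at most $(D+1)^k$ types of any given length up to $D$, and the balanced types are the most likely ones. Hence
$$\omega_\beta\le(D+1)^{2k}\qquad\text{if $\beta$ is balanced.}\tag{7}$$

LEMMA 3.1. *Let $\beta\in\mathbb Z_{\ge0}^k$ with $e^T\beta=D\ge2$, and let $m>D$, $1\le j\le D$, and $0<\epsilon<1$. There is a function $\varphi=(1-\epsilon)\varphi_0+\epsilon\varphi_1$ on $\mathbb Z_k^m$ with the following properties.*

1. *Every two-coordinate marginal of $\varphi_0$ is the density of two draws without replacement from the urn $\beta$, and $\varphi_1$ is a probability density.*
2. *$\varphi\ge-(3mk)^D$.*
3. *$\varphi$ is $(D-j+2,\Lambda)$-positive, where $\Lambda=(2/\epsilon)(D+1)\omega_\beta^{1/j}$.*

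*Proof.* Let $\psi:\mathbb Z_k^D\to\mathbb R$ equal $1/p_\beta$ on the vectors of type $\beta$, and zero elsewhere. Group its Fourier expansion by supports. By symmetry,
$$\psi(z)=\sum_{S\subset[D]}\psi_{|S|}(z_S),$$
where $\psi_0=1$ and each $\psi_t$ with $t\ge1$ is symmetric and has mean zero in each variable. By inclusion–exclusion, $\psi_t$ is a signed sum of $2^t$ conditional expectations of $\psi$. Thus $|\psi_t|\le2^t/p_\beta\le2^tk^D$. By orthogonality,
$$\sum_{t\le D}\binom Dt\|\psi_t\|_2^2=\|\psi\|_2^2=1/p_\beta.\tag{8}$$

Define
$$\varphi_0(z)=\sum_{S\subset[m],\ |S|\le D}\psi_{|S|}(z_S).$$
Conditioning on $z_J$ keeps exactly the terms with $S\subset J$. Every $D$-coordinate marginal of $\varphi_0$ therefore equals $\psi$, and all marginals on at most $D$ coordinates are nonnegative. Also $|\varphi_0|\le k^D\sum_{t\le D}(2m)^t\le(3mk)^D$.

To define $\varphi_1$, choose a probability vector uniformly from the simplex in $\mathbb R^k$, and draw $m$ independent colors from it. Let $\varphi_1$ be the density of the result. Properties 1 and 2 are now clear. Under $\varphi_1$ the type of $z_J$ is uniformly distributed, by Dirichlet's integral. If $|J|\le D$ and $z_J$ has type $\beta'$, then
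$$\mathbb E[\varphi_1\mid z_J]\ge(D+1)^{-k}/p_{\beta'}.\tag{9}$$

It remains to verify (3). Let $|J|\le D-j+1$, and let $\xi$ have support $S$ disjoint from $J$, with $|S|=s$. If $s<j$, the marginal of $\varphi$ on $J\cup S$ is nonnegative, and (3) holds even with $\Lambda=1$.

Suppose that $s\ge j$, and put $g(z_J)=\mathbb E[\varphi_0\chi_\xi\mid z_J]$. For $t\le D\le a$ we have $\binom{a+1}t\le(D+1)\binom at$. Together with (8), this gives
$$\|g\|_2^2\le\big\|\mathbb E[\varphi_0\mid z_{J\cup S}]\big\|_2^2\le\sum_{t\le D}\binom{D+s}t\|\psi_t\|_2^2\le(D+1)^s/p_\beta.$$
Since $\varphi_0$ is symmetric, $g(z_J)$ depends only on the type $\beta'$ of $z_J$. Therefore
$$p_{\beta'}|g(z_J)|\le\|g\|_1\le\|g\|_2\le(D+1)^s/p_\beta,$$
where the last step uses that the right-hand side is at least one. By (9),
$$|g(z_J)|\le(D+1)^s\omega_\beta\,\mathbb E[\varphi_1\mid z_J].$$
We also have $|\mathbb E[\varphi_1\chi_\xi\mid z_J]|\le\mathbb E[\varphi_1\mid z_J]\le\epsilon^{-1}\mathbb E[\varphi\mid z_J]$. Hence
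$$\big|\mathbb E[\varphi\chi_\xi\mid z_J]\big|\le\frac2\epsilon(D+1)^s\omega_\beta\,\mathbb E[\varphi\mid z_J]\le\Lambda^s\,\mathbb E[\varphi\mid z_J],$$
because $s\ge j\ge1$. □

### 3.2. Lower bounds on the size of an approximation.

Let $\|M\|_{\max}$ denote the largest absolute value of an entry of $M$.

THEOREM 3.2. *Let $k\ge2$, $0\ne M\in\mathcal C_k$, and $\beta\in\mathbb Z_{\ge0}^k$ with $e^T\beta=D\ge2$. Suppose that $\mu_\beta(M)\le-\delta\|M\|_{\max}$, where $0<\delta\le1$. For an integer $1\le j\le D/2+1$, put*
$$d=D-j+2,\qquad\Gamma=\frac{kD}{\delta}\,\omega_\beta^{1/j}.$$
*If a cone $\mathcal K\subset\mathcal C_n$ contains all blow-ups of $M$ of order $n$ and has an $(R,b)$-description, then*
$$R\ge\left(\frac n{\Gamma^{45}\,\bar b}\right)^d.$$

*Proof.* Take $\varphi$ from Lemma 3.1, with $\epsilon=\delta/8$ and $m=\lceil4D/\delta\rceil$. Define
$$f(z)=\frac1{m^2\|M\|_{\max}}\sum_{i,i'=1}^mM_{z_iz_{i'}}.$$
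As $M$ is copositive, $f$ takes values in $[0,1]$. Using property 1 of the lemma and $1/m\le\delta/8$, we find
$$\mathbb E[\varphi f]\le\Big(1-\frac1m\Big)\big(-(1-\epsilon)\delta+\epsilon\big)+\frac1m\le-\frac78\cdot\frac{3\delta}4+\frac\delta8\le-\frac\delta2.$$

Note that $\Gamma\ge4/\delta\ge4$ and $m\le5D/\delta$. If $n<2(m+k)$, the asserted bound is less than one. Otherwise put $N=\lfloor(n-k)/m\rfloor\ge n/(2m)$, and identify $V=[m]\times[N]$ with a subset of $[n]$. Fix a coloring of the remaining vertices that uses all $k$ colors. Each $c\in\mathbb Z_k^V$ now determines a blow-up $M^c\in\mathcal K$.

If $x_u$ is the incidence vector of $u$, then
$$x_u^TM^cx_u=m^2\|M\|_{\max}\,f(c(u)).$$
Lemma 2.1 therefore provides a factorization (4). We apply Theorem 2.3 with $\gamma=\delta/2$ and $H=(3mk)^D$. Since $D\le2d$, the parameters satisfy
$$\gamma/2\ge\Gamma^{-d},\qquad H\le(15\Gamma)^{2d}\le\Gamma^{6d},\qquad N\ge n/\Gamma^3,\qquad8km\Lambda\le480\Gamma^2\le\Gamma^7.$$
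The result follows, as $1+6+3+35=45$. □

The choice $j=1$ gives the best exponent. Larger $j$ will be useful when $k$ grows with $n$.

COROLLARY 3.3. *Fix $r\ge1$, $b\ge1$, and $M\in\mathcal C_k^r\setminus\mathcal C_k^{r-1}$. The least $R$ for which some cone $\mathcal K\subset\mathcal C_n$ containing all blow-ups of $M$ has an $(R,b)$-description is $\Theta(n^{r+2})$.*

*Proof.* The cone $\mathcal C_n^r$ gives the upper bound. By (1), some $\beta$ with $e^T\beta=r+1$ has $\mu_\beta(M)<0$. Apply Theorem 3.2 with $j=1$. □

## 4. Application to the stability number.

For $n\ge\alpha\ge2$ and $\lambda>\alpha$, let $R_b(n,\alpha,\lambda)$ be the least $R$ for which some cone $\mathcal K\subset\mathcal C_n$ with an $(R,b)$-description satisfies
$$\zeta_{\mathcal K}(G)<\lambda\quad\text{for every graph $G$ on $[n]$ with }\alpha(G)=\alpha.\tag{10}$$
For $\lambda=\alpha+1$, this says that rounding down gives the stability number.

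### 4.1. The exact order of growth.

THEOREM 4.1. *Fix $\alpha\ge2$ and $\lambda>\alpha$, and let $r$ be the least integer with $\zeta_r(\alpha)\le\lambda$. There is a constant $c_0=c_0(\alpha,\lambda)>0$ such that, for all $n\ge\alpha$ and $b\ge1$,*
$$c_0\,(n/\bar b)^{r+2}\le R_b(n,\alpha,\lambda)\le\binom{n+r+1}{r+2}+1.$$
*In particular, $R_b(n,\alpha,\lambda)=\Theta(n^{r+2})$ for fixed $b$. The lower bound holds even if (10) is required only for disjoint unions of $\alpha$ cliques.*

*Proof.* Suppose that $\lambda'(I+A)-ee^T\in\mathcal K$ with $\lambda'<\lambda$. Then $\lambda'\ge1$, and
$$\lambda(I+A)-ee^T=\frac\lambda{\lambda'}\big(\lambda'(I+A)-ee^T\big)+\Big(\frac\lambda{\lambda'}-1\Big)ee^T.$$
This matrix lies in $\mathcal K'=\mathcal K+\mathbb R_+ee^T\subset\mathcal C_n$, which has an $(R+1,b)$-description.

As $G$ ranges over the disjoint unions of $\alpha$ cliques, the matrices $\lambda(I+A)-ee^T$ are exactly the blow-ups of $M=\lambda I_\alpha-ee^T$. We have $r\ge\alpha-1\ge1$ and $\zeta_{r-1}(\alpha)>\lambda$. By (2), a balanced $\beta$ with $e^T\beta=r+1$ satisfies
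$$\mu_\beta(M)=\lambda/\zeta_{r-1}(\alpha)-1<0.$$
The lower bound follows from Theorem 3.2, applied to $\mathcal K'$ with $j=1$, and from $R+1\le2R$.

The cone $\mathcal C_n^r$ gives the upper bound unless $\zeta_r(\alpha)=\lambda$. One further inequality covers that case too. By convexity,
$$g(x)=n^{r+1}\sum_ix_i^{r+2}-(e^Tx)^{r+2}$$
is nonnegative for $x\ge0$. Let $\mathcal K$ consist of those $M$ for which $(e^Tx)^rx^TMx-tg(x)$ has nonnegative coefficients for some $t\ge0$. Then $\mathcal K\subset\mathcal C_n$, and $\mathcal K$ has the stated number of inequalities.

Put $\zeta=\zeta_r(\alpha)$ and $M=(1-t)\zeta(I+A)-ee^T$. Then
$$(e^Tx)^rx^TMx-tg(x)=(1-t)(e^Tx)^r\,x^T\big(\zeta(I+A)-ee^T\big)x-tn^{r+1}\sum_ix_i^{r+2}.$$
For $0<t<1$, the first term on the right has nonnegative coefficients, and its coefficient of $x_i^{r+2}$ is $(1-t)(\zeta-1)>0$. Thus $M\in\mathcal K$ for small $t>0$, and $\zeta_{\mathcal K}(G)<\zeta\le\lambda$. □

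*Remark 4.1.* Fix $\alpha\ge2$ and $r$. The cone $\mathcal C_n^r$ has $\Theta(n^{r+2})$ inequalities. By the theorem, cones with $o(n^{r+3})$ linear inequalities, or LMIs of bounded order, cannot lower its worst-case value by any fixed amount. For $r=\alpha-2$, this means that every bound independent of $n$ requires $\Omega(n^{\alpha+1})$ constraints. This extends [8, Theorem 4.2] from the Pólya cones to arbitrary polyhedral cones.

COROLLARY 4.2. *For fixed $\alpha\ge2$ we have $R_b(n,\alpha,\alpha+1)=\Omega((n/\bar b)^{\alpha^2-1})$, uniformly in $b$. If $b$ is also fixed, then*
$$R_b(n,\alpha,\alpha+1)=\Theta\big(n^{\alpha^2-1}\big).$$

*Proof.* Let $M=(\alpha+1)I_\alpha-ee^T$. The balanced vector $\beta=(\alpha-1,\alpha,\dots,\alpha)$ has sum $\alpha^2-1$ and $\sum_a\beta_a(\beta_a-1)=(\alpha-1)(\alpha^2-2)$. Hence $\mu_\beta(M)=0$.

The balanced vector $\beta=(\alpha-1,\alpha-1,\alpha,\dots,\alpha)$ has sum $\alpha^2-2$ and $\sum_a\beta_a(\beta_a-1)=(\alpha-1)(\alpha^2-4)$. Hence
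$$\mu_\beta(M)=\frac{(\alpha^2-1)(\alpha^2-4)}{(\alpha^2-2)(\alpha^2-3)}-1=-\frac2{(\alpha^2-2)(\alpha^2-3)}.\tag{11}$$
By (2), the least $r$ with $\zeta_r(\alpha)\le\alpha+1$ is $\alpha^2-3$. □

*Example 4.1.* For $\alpha=3$, the LP of [8, Theorem 4.1] has $\Theta(n^{11})$ inequalities, and that of [14] has $\Theta(n^{10})$. The optimum over all linear and second-order cone descriptions is $\Theta(n^8)$.

### 4.2. Graphs with large stability number.

The next bound contains no hidden dependence on $\alpha$. We have not tried to optimize the constant 600.

THEOREM 4.3. *For all $n\ge\alpha\ge2$ and $b\ge1$,*
$$\left(\frac n{\alpha^{600}\,\bar b}\right)^{\alpha^2-\alpha}\le R_b(n,\alpha,\alpha+1)\le n^{\alpha^2-1}+1.$$
*Consequently, $R_b(n,\alpha,\alpha+1)=n^{(1-o(1))\alpha^2}$ if $\alpha\to\infty$ and $\alpha b=n^{o(1)}$.*

*Proof.* The upper bound is contained in Theorem 4.1. For the lower bound, apply Theorem 3.2 to $\mathcal K+\mathbb R_+ee^T$, with $M$ and $\beta$ as in (11). Here $k=\alpha$, $D=\alpha^2-2$, and $\|M\|_{\max}=\alpha$, so we may take $\delta=\alpha^{-5}$. By (7), $\omega_\beta\le\alpha^{4\alpha}$.

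Choose $j=\alpha$, which is at most $D/2+1$. Then $d=\alpha^2-\alpha$ and $\Gamma\le\alpha^{12}$. We obtain $2R\ge R+1\ge(n/(\alpha^{540}\bar b))^d$, which implies the claim. □

## 5. The strength of larger blocks and of a second multiplier.

We now examine two ways to reduce the number of constraints.

### 5.1. Larger blocks.

Following [14], let $\mathcal Q_n^r$ consist of the matrices $M$ for which
$$(e^Tx)^rx^TMx-\sum_{e^T\beta=r}x^\beta\,x^TP_\beta x$$
has nonnegative coefficients for some $P_\beta\succeq0$. These convex cones increase with $r$, and they lie between $\mathcal N_n$ and $\mathcal C_n$.

THEOREM 5.1 (Baek and Vargas [2, Theorem 1.2]). *Every graph $G$ on $n$ vertices satisfies $\alpha(G)(I+A)-ee^T\in\mathcal Q_n^{\alpha(G)-1}$.*

The cone $\mathcal Q_n^{\alpha-1}$ involves at most $n^{\alpha-1}$ LMIs of order $n$ and at most $n^{\alpha+1}$ linear inequalities. Grouping the latter into diagonal blocks gives a $(2n^\alpha,n)$-description. By Corollary 4.2, any cone that rounds to $\alpha$ with $O(n^\alpha)$ blocks must have
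$$b(1+\ln b)=\Omega\big(n^{1-\alpha/(\alpha^2-1)}\big).$$
For large fixed $\alpha$, the order of the blocks in Theorem 5.1 is thus nearly necessary.

The next result shows that the ratio $n/b$ in our lower bounds is the right one. Put
$$\lambda_*=\frac{\alpha^3}{\alpha^2-\alpha+1}=\alpha+1-\frac1{\alpha^2-\alpha+1}.$$

THEOREM 5.2. *Fix $\alpha\ge2$ and $\lambda_*<\lambda<\alpha+1$. There are constants $c_1,c_2>0$ such that, for $n\ge\alpha$ and $1\le b\le n$,*
$$c_1\,(n/\bar b)^{\alpha^2+1}\le R_b(n,\alpha,\lambda)\le c_2\,b^\alpha(n/b)^{\alpha^2+1}.$$
*If (10) is required only for disjoint unions of $\alpha$ cliques, the lower bound remains valid and the factor $b^\alpha$ can be omitted.*

*Proof.* Let $D=\alpha^2+1$. For $M\in\mathcal S_n$ with diagonal vector $v$, put
$$M'=M-\frac{ve^T+ev^T}{2D}.$$
If $e^T\beta=D$, then $D(D-1)\mu_\beta(M)=\beta^TM'\beta$. Hence $M\in\mathcal C_n^{D-2}$ whenever all principal submatrices of $M'$ of order at most $D$ are copositive. For $M=\lambda_*(I+A)-ee^T$, the identity $1+(\lambda_*-1)/D=\lambda_*/\alpha$ gives
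$$M'=\frac{\lambda_*}\alpha\big(\alpha(I+A)-ee^T\big).\tag{12}$$
In particular $\zeta_{D-2}(\alpha)\le\lambda_*$, whereas $\zeta_{D-3}(\alpha)=\alpha+1$ by (2). Theorem 4.1 now gives the lower bound, and also the upper bounds when $b<D$.

Let $b\ge D$. Partition $[n]$ into $O(n/b)$ parts of size at most $b/D$. There are $O((n/b)^D)$ unions $U$ of at most $D$ parts. Each has size at most $b$, and every set of at most $D$ vertices lies in one of them. Define
$$\mathcal K=\{M:\ M'[U]\in\mathcal Q_{|U|}^{\alpha-1}\ \text{for all such }U\},$$
where $M'[U]$ is the principal submatrix on $U$. Then $\mathcal K\subset\mathcal C_n^{D-2}\subset\mathcal C_n$, and each $U$ contributes at most $2b^\alpha$ blocks of order at most $b$.

If $\alpha(G)=\alpha$, every induced subgraph of $G$ has stability number at most $\alpha$. Theorem 5.1 and (12) therefore give $\zeta_{\mathcal K}(G)\le\lambda_*<\lambda$.

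For a disjoint union of $\alpha$ cliques, the matrix (12) is positive semidefinite by the Cauchy–Schwarz inequality. In that case the single block $M'[U]\succeq0$ suffices for each $U$. □

### 5.2. A separate multiplier for the edges.

Consider the two-parameter version of the bound, which comes from [8, equation (6)]:
$$\inf_{\lambda,y}\{\lambda:\ \lambda I+yA-ee^T\in\mathcal K\}.\tag{13}$$
It is shown in [8] that the restriction $y=\lambda$ costs nothing for the copositive cone or for its first semidefinite approximation. For polyhedral cones the situation is quite different.

THEOREM 5.3. *Let $\alpha\ge2$ and $y_\alpha=(\alpha+1)^\alpha/(2(\alpha-1)!)$.*

1. *There is a cone $\mathcal K\subset\mathcal C_n$, described by $\binom{n+\alpha}{\alpha+1}+1$ linear inequalities, for which (13) equals $\alpha$ for every graph on $[n]$ with stability number $\alpha$. The optimum is attained with $y=y_\alpha$.*
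2. *Fix $\alpha$, $b$, and $Y\ge\alpha$. Let $\mathcal K\subset\mathcal C_n$ have an $(R,b)$-description. If (13) has a feasible solution with $\lambda,y\le Y$ for every such graph, then $R=\Omega(n^{\alpha+1})$.*

*Proof.* Let $\sigma(x)$ be the elementary symmetric polynomial of degree $\alpha+1$, and put
$$h(x)=(\alpha+1)^\alpha\sigma(x)+(e^Tx)^{\alpha-1}\big(\alpha\,x^Tx-(e^Tx)^2\big).$$
We claim that $h(x)\ge0$ for $x\ge0$. For $\alpha=2$ and $n=3$ this is Schur's inequality. In general it follows from a classical symmetrization argument; compare [3].

Choose a minimizer of $h$ on the simplex $\{x\ge0:e^Tx=1\}$ with smallest support. If two of its positive coordinates vary with their sum fixed, then $h$ is an affine function of their product. The slope must be negative, since otherwise we could merge the two coordinates. Hence the coordinates are equal.

The minimizer is therefore uniform on some number $p$ of coordinates. If $p\le\alpha$, its value is $\alpha/p-1\ge0$. If $p\ge\alpha+1$, its value is
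$$\Big(1-\frac\alpha p\Big)\left(\frac{(\alpha+1)^\alpha}{(\alpha+1)!}\prod_{i=1}^{\alpha-1}\Big(1-\frac ip\Big)-1\right).$$
The second factor vanishes at $p=\alpha+1$ and increases with $p$. This proves the claim.

Let $\mathcal K$ consist of those $M$ for which $(e^Tx)^{\alpha-1}x^TMx-th(x)$ has nonnegative coefficients for some $t\ge0$. Then $\mathcal K\subset\mathcal C_n$. For $M=\alpha I+y_\alpha A-ee^T$ and $t=1$, this polynomial is
$$y_\alpha(e^Tx)^{\alpha-1}x^TAx-(\alpha+1)^\alpha\sigma(x).$$
Every set of $\alpha+1$ vertices contains an edge. Each squarefree monomial of degree $\alpha+1$ thus has coefficient at least $2(\alpha-1)!$ in $(e^Tx)^{\alpha-1}x^TAx$, and so $M\in\mathcal K$. Evaluating the quadratic form on a maximum stable set shows that no $\lambda<\alpha$ is feasible. This proves part 1.

In part 2, the cone $\mathcal K+\mathcal N_n\subset\mathcal C_n$ contains $Y(I+A)-ee^T$ for every graph with stability number $\alpha$. It has an $(R+n^2,b)$-description. Apply Theorem 4.1 with $\lambda=Y+1$. Since $r\ge\alpha-1$, we get $R+n^2=\Omega(n^{\alpha+1})$, and the claim follows because $\alpha\ge2$. □

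## 6. Conclusions and future work.

For fixed $\alpha\ge2$, the size of the LP in the main theorem of [8] can be reduced by a factor of order $n^3$ and no more. This remains true for every graph-independent cone described by LMIs of bounded order. The exponent becomes linear in $\alpha$ if one allows blocks of order $n$, or if one keeps a separate multiplier for the edges.

Three questions remain open. First, for general graphs the bounds of Theorem 5.2 differ by the factor $b^\alpha$ and a power of $\log b$. Second, the lower bound of Theorem 4.3 is informative only when $\alpha$ is at most a small power of $n$. It would be interesting to know the optimal size up to $\alpha\approx\sqrt n$, the range in which [8] compares its scheme with that of Lovász and Schrijver. Third, the lower bound in Theorem 5.3 assumes that $y$ is bounded. We do not know whether a multiplier growing with $n$ permits $o(n^{\alpha+1})$ inequalities.
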